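# Greedy $k$-Center from Coordinate Queries: Near-Optimal Spectral Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of computing the greedy $k$-center solution of $n$ points in dimension $m$ when a query reveals the distance between two points along one coordinate. Jali, Karamchandani and Moharir bounded the number of queries by a sum of inverse squared gaps over all point–center pairs. They asked for a general lower bound and an algorithm that matches it. We give both, up to logarithmic factors. The complexity is an explicit function of the gaps and of the spectrum of the points that are nearly selected. Our guarantee is never worse than the earlier one, up to a constant, and it lowers the worst case from $O(nmk)$ to $2nm$. On data with a rapidly decaying spectrum, the cost of a point falls from the inverse square of its gap to the inverse of its gap. The total saving can be a factor of $k\sqrt m$, up to logarithms. The lower bounds hold for all adaptive algorithms.

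## I. Introduction

The greedy algorithm of Gonzalez [2] repeatedly selects the point farthest from the centers chosen so far, and approximates the optimal $k$-center radius within a factor of two. In high dimension its main expense is the evaluation of distances. Jali, Karamchandani and Moharir [1] studied this expense in the *Dimension Sampling* model, in which each query returns one coordinate's contribution to one distance. Their algorithm DS-UCB treats every point–center pair as a separate bandit arm. Their lower bound covers binary data and stagewise algorithms that observe randomly chosen coordinates.

The arms, however, all come from one data matrix. A coordinate of a point gives information about its distance to every center. Points that have been examined closely also help to predict the unread coordinates of other points, so that only the prediction error has to be sampled. We determine how many queries these two effects can save.

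## II. Our Contributions

*(a)* We design an algorithm, DS-SE (Spectral Elimination), that returns the greedy centers with high probability on every dataset (Theorem 3). Its bound has one term per point where Theorem 2 of [1] has one term per point–center pair. It also satisfies a spectral bound $\tilde O(Q)$, with $Q$ defined in (2), which can be polynomially smaller. It needs no rank or incoherence assumption and no knowledge of the spectrum.

*(b)* We prove two lower bounds for unrestricted algorithms. The first holds on each individual dataset, after a fixed rescaling (Theorem 1). The second holds for each prescribed spectrum (Theorem 2).

*(c)* We deduce that $Q$ is, up to logarithmic factors, the optimal query complexity for every profile of gaps and spectra, provided $m\ge256\log k$ (Corollary 1). In this sense we answer the open question of [1] for the Dimension Sampling model.

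## III. Related Work

To our knowledge, [1] gives the best previous bounds for this problem. Other work on clustering with unreliable distances uses comparison oracles [3] or pairs of weak and strong oracles [4], [5], and does not count coordinate queries. Adaptive coordinate sampling for nearest neighbors appears in [6], [7]. Baharav and Tse [8] share samples between arms in medoid identification.

Subtracting a low-rank approximation before sampling is an established way to reduce variance. Hutch++ [9] uses it to improve trace estimation from $\epsilon^{-2}$ to $\epsilon^{-1}$ matrix–vector products. Closer to our setting, Tolochinsky, Tenzer and Romano [10] use low-rank predictions to identify the best row of a score matrix. They construct valid confidence intervals and demonstrate savings empirically.

We borrow several tools. The outer loop is successive elimination [11]. The fitting step, Lemma 2, is the iteration of Wasilkowski and Woźniakowski [12]; see also Krieg [13, Lemma 1], who applies it to variance reduction. Reading a vector in full when its residual is large comes from adaptive matrix approximation and completion [14], [15]. A log-determinant potential is used for online row sampling in [16]. Theorem 1 is a block sensitivity argument in the style of [17]. Our main new ingredients are an online estimator of all pairwise distances with spectral cost (Lemma 3) and the matching lower bound.

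Section IV fixes notation, and Section V states the lower bounds. Section VI gives the algorithm and its guarantees, which Section VII compares with those of [1]. The longer proofs are in the appendices.

## IV. Problem Setup

A dataset $X$ consists of points $x_v\in[-1/2,1/2]^m$ indexed by $v\in\mathcal V=\{1,\dots,n\}$. Let $2\le k<n$, and write
$$d_{u,v}=\frac{\|x_u-x_v\|_2^2}{m},\qquad d_{v,\mathcal S}=\min_{s\in\mathcal S}d_{v,s}.$$
The oracle answers a query $(u,v,j)$ with $\mathcal O(u,v,j)=([x_u]_j-[x_v]_j)^2$.

The first center is given, and we label it $s_1=1$. With $\mathcal S_p=\{s_1,\dots,s_p\}$, stage $p$ of the greedy algorithm selects the point $s_{p+1}\notin\mathcal S_p$ that maximizes $d_{v,\mathcal S_p}$. Ties go to the smallest index. We denote the maximum by $r_p$. The set $\mathcal S_k$ is a 2-approximation in Euclidean distance [2].

An algorithm is *$\delta$-correct* if, on every dataset, it outputs $(s_1,\dots,s_k)$ with probability at least $1-\delta$. It may choose its queries in any adaptive way, and $T$ denotes their number. The letters $c,C$ denote positive absolute constants, and $a\wedge b=\min\{a,b\}$. The notation $\tilde O$ hides powers of $\log(nm/\delta)$.

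Define the gaps
$$\Delta_v=\min_{p<k}\,(r_p-d_{v,\mathcal S_p})\quad(v\notin\mathcal S_k),\qquad \Delta=\min_{p<k}\ \min_{v\notin\mathcal S_{p+1}}(r_p-d_{v,\mathcal S_p}),$$
and put $\Delta_v=\Delta$ for $v\in\mathcal S_k$. For each level $\ell=0,1,\dots$, let
$$\epsilon_\ell=2^{-\ell},\qquad \mathcal V_\ell=\{v\notin\mathcal S_k:\Delta_v\le\epsilon_\ell\},$$
$$n_\ell=|\mathcal V_\ell|,\qquad m_\ell=m\wedge\epsilon_\ell^{-2},\qquad b_\ell=n_\ell+m_\ell .$$

For $W\subseteq\mathcal V$, let $G_W$ be the Gram matrix with entries $(x_u-x_{s_1})^\top(x_v-x_{s_1})/m$, for $u,v\in W$. Its eigenvalues, extended by zeros, are $\mu_1(G_W)\ge\mu_2(G_W)\ge\cdots$. They sum to at most $|W|$, and by interlacing they are nondecreasing in $W$. Write $G_\ell=G_{\mathcal V_\ell}$. Our complexity measure is
$$Q_\ell=km_\ell+\frac{n_\ell}{\epsilon_\ell}+b_\ell\log\det\Big(I+\frac{G_\ell}{\epsilon_\ell^2b_\ell}\Big),\tag{1}$$
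$$Q(X)=\sum_{\ell:\ \epsilon_\ell\ge\max\{\Delta,\,1/m\}}Q_\ell .\tag{2}$$
The last term of (1) is at most $n_\ell/\epsilon_\ell^2$, and is much smaller when the spectrum decays. Also $Q\ge Q_0\ge n$.

## V. Lower Bound

The first bound accounts for the middle term of (1). Every dataset satisfies its coordinate condition after scaling by $1/5$.

**Theorem 1.** *Let $m\ge8$ and $\delta\le1/8$. On every dataset with coordinates in $[-1/10,1/10]$, every $\delta$-correct algorithm satisfies*
$$\mathbb E[T]\ge c\sum_{v\notin\mathcal S_k}\Big(m\wedge\frac{\log(1/\delta)}{\Delta_v}\Big).$$

The second bound accounts for all three terms.

**Theorem 2.** *Let $m\ge256\log k$ and $1\le N\le n-k$. Let $\epsilon>0$ and $0\le g\le\epsilon$ satisfy $\epsilon+kg\le10^{-4}$, with $g=\epsilon$ if $k=2$. Let $\nu_1\ge\nu_2\ge\dots\ge0$ have sum at most $N$, and let $1\le R\le N\wedge m$ be an integer. For every $1/8$-correct algorithm there is a dataset with the following properties.*

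1. *Its minimum gap is $\Delta=g$. A set $W$ of $N$ non-centers has gap $\epsilon$, and all other non-centers have gap at least $1/400$.*
2. *For all $i\ge1$, $\mu_{i+2}(G_W)\le\nu_i$.*
3. *With $m_\epsilon=m\wedge\epsilon^{-2}$,*
$$\mathbb E[T]\ge c\Big[k\,(m\wedge g^{-2})+N\,(m\wedge\epsilon^{-1})+R\Big((N+m_\epsilon)\wedge\frac{\nu_R}{\epsilon^2}\Big)\Big].$$

The proofs are in Appendices A and B.

## VI. Dimension Sampling Model

### A. DS-SE: Algorithm

We first convert distance queries into access to individual entries.

**Lemma 1.** *Using at most two queries per entry, one can simulate adaptive access to the numbers*
$$z_v(j)=\xi_j\big([x_v]_j-[x_{s_1}]_j\big)\in[-1,1],$$
*where $\xi_1,\dots,\xi_m$ are independent uniform signs.*

*Proof.* The query $(v,s_1,j)$ gives $z_v(j)^2$. When a nonzero entry $z_u(j)$ is first met in coordinate $j$, choose its sign by a fair coin. No earlier answer depends on $\xi_j$, so this is equivalent to drawing $\xi_j$ in advance. Later entries are given by
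$$z_v(j)=\frac{z_v(j)^2+z_u(j)^2-\mathcal O(u,v,j)}{2z_u(j)}.\qquad\blacksquare$$

The signs affect neither distances nor Gram matrices, and we condition on them from now on. Entries are stored once read, so $T\le2nm$ always.

Next we fit a vector to a known subspace. Equip $\mathbb R^M$ with the inner product $\langle f,f'\rangle=M^{-1}\sum_jf(j)f'(j)$ and its norm $\|\cdot\|$. The following lemma is known [12], [13], and we include its short proof.

**Lemma 2.** *Let $U\subseteq\mathbb R^M$ be a known subspace of dimension $D$, and let $\epsilon=2^{-\ell}$. By reading at most $2D\ell$ entries of $z\in[-1,1]^M$, one can compute a random $y\in U$ with*
$$\mathbb E\|z-y\|^2\le2\operatorname{dist}(z,U)^2+\epsilon .$$

*Proof.* If $D=0$, take $y=0$. Otherwise let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $U$, let $P$ be the projection onto $U$, and put $\kappa(j)=\sum_i\phi_i(j)^2$. Draw $j$ with probability $\kappa(j)/(DM)$. For any $f$, the vector
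$$\frac{Df(j)}{\kappa(j)}\sum_i\phi_i(j)\phi_i$$
has mean $Pf$ and expected squared norm at most $D\|f\|^2$. The average $\hat Pf$ of $2D$ independent copies therefore satisfies $\mathbb E\|\hat Pf-Pf\|^2\le\|f\|^2/2$.

Set $y_0=0$ and $y_{t+1}=y_t+\hat P(z-y_t)$, with fresh samples at each step. By orthogonality,
$$\mathbb E\|z-y_{t+1}\|^2\le\|z-Pz\|^2+\tfrac12\mathbb E\|z-y_t\|^2 .$$
Return $y_\ell$. $\blacksquare$

The main component is a *sketch*, which receives points one at a time and estimates their mutual distances. It has an accuracy parameter $\epsilon=2^{-\ell}\ge1/m$ and a failure probability $\eta$. Put $m_\epsilon=m\wedge\epsilon^{-2}$ and $\Lambda=\lceil\log(4n^2/\eta)\rceil$, and let $C_0$ be a sufficiently large absolute integer.

The sketch works on a *pool* of $M=m\wedge(C_0\Lambda\epsilon^{-2})$ coordinates, so $M\le C_0\Lambda m_\epsilon$. If $M=m$, the pool consists of all coordinates. Otherwise it is drawn uniformly with replacement. Inside the sketch, $z_v$ denotes the restriction to the pool. The sketch also draws one sequence $J_1,J_2,\dots$ of independent uniform pool positions, shared by all points.

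Insertions are divided into consecutive *epochs* of capacities $b=m_\epsilon,2m_\epsilon,4m_\epsilon,\dots$. At the start of an epoch, set $\lambda=\epsilon^2b$ and reset an operator $\Gamma$ on $\mathbb R^M$ to zero. We write $z\otimes z$ for the operator $f\mapsto\langle z,f\rangle z$.

**Algorithm 1: Insert$(v)$** (skipped if $v$ is already present)

1. Let $U$ be the span of the eigenvectors of $\Gamma$ with eigenvalue greater than $\lambda$. Fit $y_v\in U$ to $z_v$ by Lemma 2. Clip its entries to $[-1,1]$ to obtain $\bar y_v$.
2. Read $z_v$ at $C_0\Lambda/\epsilon$ fresh independent uniform pool positions. Let $e_v$ be $\epsilon$ plus twice the average of $(z_v-\bar y_v)^2$ over these positions.
3. Read $z_v$ at $J_1,\dots,J_{t_v}$, where $t_v=\lceil C_0\Lambda e_v/\epsilon^2\rceil$.
4. Put $a_v=e_v+\|y_v-\bar y_v\|^2$ and $\pi_v=1\wedge\frac{a_v}{\epsilon^2m_\epsilon}$. With probability $\pi_v$, read $z_v$ on the whole pool and add $w_v\,z_v\otimes z_v$ to $\Gamma$, where
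$$\tau_v=\langle z_v,(\lambda I+\Gamma)^{-1}z_v\rangle,\qquad w_v=\frac1{\pi_v}\wedge\frac{m_\epsilon}{b\tau_v}.$$

The cap on $w_v$ limits the cost that one atypical point can impose on later fits.

Let $A_t[f]=t^{-1}\sum_{i\le t}f(J_i)$. For inserted points with $t_u\le t_v$, the sketch reports
$$\hat d_{u,v}=\|\bar y_u-\bar y_v\|^2+A_{t_v}\big[(\bar y_u-z_v)^2-(\bar y_u-\bar y_v)^2\big]+A_{t_u}\big[(z_u-z_v)^2-(\bar y_u-z_v)^2\big].\tag{3}$$
Every entry needed here was read in step 3.

**Algorithm 2: DS-SE**

1. For $0\le\ell\le L=\lfloor\log_2m\rfloor$, create an independent sketch with parameters $\epsilon_\ell$ and $\eta_\ell=\delta/(2(\ell+1)^2)$. Set $\mathcal S=\{s_1\}$.
2. Repeat $k-1$ times, keeping the sketches between stages:
   - Set $\mathcal A=\mathcal V\setminus\mathcal S$.
   - For $\ell=0,\dots,L$, as long as $|\mathcal A|>1$, insert $\mathcal S\cup\mathcal A$ into sketch $\ell$ in index order. Keep in $\mathcal A$ the points whose score $\min_{s\in\mathcal S}\hat d_{v,s}$ is within $\epsilon_\ell/4$ of the largest score in $\mathcal A$.
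   - If $|\mathcal A|>1$ still, read all entries of $\mathcal S\cup\mathcal A$. Keep only the point of $\mathcal A$ farthest from $\mathcal S$, breaking ties by index.
   - Append the remaining point to $\mathcal S$.
3. Return $\mathcal S$ in order.

### B. DS-SE: Correctness and Query Complexity

The key lemma is proved in Appendix C.

**Lemma 3.** *Insert a fixed sequence of distinct points into a sketch, and partition these points arbitrarily into sets $W$ and $Z$. With probability at least $1-\eta$, all inserted pairs satisfy $|\hat d_{u,v}-d_{u,v}|\le\epsilon/8$. At most $M$ entries of each point are read. With $\bar b=|W|+m_\epsilon$, the expected total number of entries read is at most*
$$C\log\frac{n}{\epsilon\eta}\,\Big[|Z|m_\epsilon+\frac{|W|}{\epsilon}+\bar b\log\det\Big(I+\frac{G_W}{\epsilon^2\bar b}\Big)\Big].$$

**Theorem 3.** *For every dataset and every $\delta\in(0,1)$, DS-SE makes at most $2nm$ queries. There is an event $\mathcal E$ of probability at least $1-\delta$ on which it returns $(s_1,\dots,s_k)$ and*
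$$T\le C\sum_{v\in\mathcal V}\Big(m\wedge\frac{\log\big(n\log(4/\Delta_v)/\delta\big)}{\Delta_v^2}\Big),\tag{4}$$
*where a term with $\Delta_v=0$ equals $m$. Moreover,*
$$\mathbb E[T\mathbf 1_{\mathcal E}]\le C\log(nm/\delta)\,Q(X).\tag{5}$$

The proof is in Appendix D.

*Remark.* If DS-SE is run with confidence parameter $\delta\wedge(1/m)$, then (5) holds for $\mathbb E[T]$ itself. Indeed, the complement of $\mathcal E$ contributes at most $2n\le2Q$.

*Remark.* For a high-probability form of (5), run $K=\lceil\log_2(2/\delta)\rceil$ independent copies in lockstep with parameter $\delta/(4K)$, and return the first answer. By Markov's inequality, each copy finishes within four times its bound (5) with probability at least $1/2$. Thus, with probability at least $1-\delta$, the answer is correct and $T\le C\log(2/\delta)\log(nm/\delta)\,Q$.

To state optimality, let $\mathcal C(X)$ consist of the datasets $Y$ with the same $n,m,k$ as $X$ such that, for all $\ell\ge0$ and $i\ge1$,
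$$\Delta(Y)\ge2^{-15}\Delta(X),\qquad n_{\ell+15}(Y)\le n_\ell(X),\qquad \mu_{i+2}(G_{\ell+15}(Y))\le\mu_i(G_\ell(X)).$$
These are the datasets whose gaps and spectra are at least as favorable as those of $X$, up to a constant factor and two extra directions. The class contains $X$.

**Corollary 1.** *For every dataset $X$ with $m\ge256\log k$ and every $\delta\le1/8$,*
$$\frac{c\,Q(X)}{\log^3m}\ \le\ \inf_{\delta\text{-correct algorithms}}\ \sup_{Y\in\mathcal C(X)}\mathbb E_Y[T]\ \le\ C\,Q(X)\log m\,\log\frac{nm}{\delta}.$$
*DS-SE, run with parameter $\delta\wedge(1/m)$, attains the upper bound for all $X$ simultaneously.*

The proof is in Appendix E.

## VII. Comparison and Examples

### A. The bound for DS-UCB

Put $\theta^p_{v,s}=\max\{d_{v,s}-d_{v,\mathcal S_p},\,r_p-d_{v,s}\}$ and
$$f(\theta)=\frac{c\log(n^2/\delta)\log(2\log(2/\theta))}{\theta^2}\wedge2m .$$
Theorem 2 of [1] bounds the queries of DS-UCB, with probability at least $1-\delta$, by
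$$\sum_{v\notin\mathcal S_k}\sum_{i<k}\max_{i\le p<k}f(\theta^p_{v,s_i})+\sum_{j<i\le k}\max_{j\le p<i}f(\theta^p_{s_i,s_j}).\tag{6}$$

For a non-center $v$, take the stage that attains $\Delta_v$ and the center nearest to $v$ at that stage. This pair contributes at least $f(\Delta_v)$ to (6). For each center $s_i$ with $i\ge2$, its nearest earlier center has $\theta^{i-1}=0$ and contributes $2m$. Hence (4) is at most a constant times (6) on every dataset.

The difference can be polynomial. Let $m\ge256$ be a power of two larger than $k$, let $\epsilon=m^{-1/2}$, and take orthogonal sign vectors $H_1,\dots,H_{k+1}$. Put $x_{s_i}=\sqrt{\omega_i}\,H_i$ with $\omega_i=1/8+(k-i)\epsilon/k$. Place the other points at $\sqrt{\omega_v}\,H_{k+1}$ with $\omega_v\in[1/8-2\epsilon,\,1/8-\epsilon]$.

Then $\theta^{k-1}_{v,s_i}\le2\epsilon$ for every non-center $v$ and every $i<k$. For $n\ge k\sqrt m$, the bound (6) is therefore $\Theta(nmk)$. On the other hand, the non-centers have $\Delta_v\ge\epsilon$ and each $G_\ell$ has rank at most one, so (5) is $\tilde O(n\sqrt m)$.

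### B. Low-rank data

Suppose the points lie in an unknown affine subspace of dimension $r$. The last term of (1) is then at most $rb_\ell\log(1+m^2)$, so (5) is
$$\tilde O\Big(\sum_{v\notin\mathcal S_k}(m\wedge\Delta_v^{-1})+r(n+m)+km\Big).$$
When the first term dominates and Theorem 1 applies, DS-SE is optimal up to logarithms on that individual dataset.

### C. Power-law spectra

Suppose $\mu_i(G_\ell)\le n_\ell\,i^{-\alpha}$ with $\alpha>1$. The last term of (1) is at most
$$b_\ell\sum_i\log(1+i^{-\alpha}\epsilon_\ell^{-2})\le b_\ell\,\epsilon_\ell^{-2/\alpha}\int_0^\infty\log(1+t^{-\alpha})\,dt .$$
For $n_\ell\ge m_\ell$, the cost per non-center at this level is thus of order $\epsilon_\ell^{-\max\{1,2/\alpha\}}$, up to logarithms. This exponent is optimal. To see this, apply Theorem 2 with $N,m\ge\epsilon^{-2}$, $\nu_i=Ni^{-\alpha}/\zeta(\alpha)$ and $R=\lfloor\epsilon^{-2/\alpha}\rfloor$.

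## VIII. Conclusion

We have determined, up to logarithmic factors, the query complexity of greedy $k$-center for each profile of gaps and spectra. One algorithm attains it for all profiles. In general the optimality is minimax within a profile, and it holds dataset by dataset in the regime of Section VII-B. The exact logarithmic factors remain open. Our method depends on choosing coordinates, so it does not address the additive-noise model also studied in [1].

## Appendix A: Proof of Theorem 1

Fix $v\notin\mathcal S_k$ and put $h=\lfloor9m\Delta_v\rfloor+1$. Since $\Delta_v\le1/25$ and $m\ge8$, we have $h\le m/2$. For a set $H$ of $h$ coordinates, obtain $X^H$ by changing $[x_v]_j$ to $1/2$ for every $j\in H$.

Each change raises that coordinate's squared distance from $v$ to every other point by at least $(2/5)^2-(1/5)^2>1/9$. All distances $d_{v,s}$ therefore rise by more than $\Delta_v$. On $X^H$, the greedy algorithm selects $v$ no later than the stage that attains $\Delta_v$.

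Let $K_v$ count the distinct coordinates on which $v$ is queried, and put
$$t=\Big\lfloor\frac m4\wedge\Big(\frac m{3h}\log\frac1{2\delta}\Big)\Big\rfloor .$$
Let $E$ be the event that the run on $X$ is correct and has $K_v\le t$. A uniformly random $H$ avoids any given set of at most $t$ coordinates with probability at least
$$\Big(1-\frac{4h}{3m}\Big)^t\ge e^{-3ht/m}\ge2\delta .$$
If $E$ occurs and $H$ avoids the coordinates on which $v$ was queried, then the run on $X^H$ with the same coins is identical, and hence wrong. Thus $\delta\ge2\delta\,\mathbb P(E)$.

It follows that $\mathbb P(K_v>t)\ge1/2-\delta\ge3/8$. Since $h\le2\max\{1,9m\Delta_v\}$, we obtain
$$\mathbb E[K_v]\ge c\Big(m\wedge\frac{\log(1/\delta)}{\Delta_v}\Big).$$
Finally, $\sum_vK_v\le2T$. $\blacksquare$

## Appendix B: Proof of Theorem 2

We construct a random dataset whose gaps are deterministic. We then show that the algorithm must inspect many random signs, and finally control the spectrum.

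**Construction.** Let $q=\lfloor m/3\rfloor$ and $B_0=2\lfloor q/2\rfloor$. Both are at least $m/4$. Choose $k$ codewords in $\{\pm1/2\}^q$ with pairwise Hamming distance at least $3q/8$. They exist because a random pair fails with probability at most $e^{-q/32}$, and $q\ge64\log k$.

Let $s_i=i$, and let $W$ consist of $N$ further points. Call $s_2,\dots,s_k$ and the points of $W$ *active*. All other points, including $s_1$, lie at the origin. For an active point $u$, the vector $5x_u$ has three groups of $q$ coordinates and is zero elsewhere.

- The first group holds a codeword. Each $s_i$ has its own, and the points of $W$ share the remaining one.
- The second group depends on an even number $B_u\in[2,q]$ and an amplitude $a_u\in[0,1/8]$. It contains $B_u$ blocks of length $\lfloor q/B_u\rfloor$. Block $j$ has constant value $1/8+a_u\sigma_{u,j}$, and leftover coordinates equal $1/8$. The vectors $\sigma_u$ are independent and uniform among sign vectors with sum zero.
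- The third group is constant, with its nonnegative value chosen so that
$$\|5x_u\|_2^2=\frac{9q}{32}+25m\,\beta_u,\qquad \beta_{s_i}=\epsilon+(k-i)g,\qquad \beta_u=0\ \ (u\in W).$$

The squared norm of the second group is at most $q/32$ and does not depend on $\sigma_u$. Also $25m\beta_u\le q/100$. The value in the third group therefore exists, is deterministic, and lies in $[0,1/4]$. All coordinates of $x_u$ lie in $[-1/10,1/10]$.

We have $\|5x_u\|_2^2<5q/16$. Even if $\sigma_u$ is replaced by an arbitrary sign vector, this squared norm stays below $3q/8$. So $u$ is closer to $s_1$ than to any point with a different codeword. Consequently the greedy sequence is $(s_1,\dots,s_k)$, the points of $W$ have gap $\epsilon$, and $\Delta=g$. The non-centers at the origin have gap at least $9/3200>1/400$. This proves property 1.

**Cost of one point.** Consider either $u\in W$ with $\gamma=\epsilon$, or $u=s_i$ with $2\le i\le\max\{2,k-1\}$ and $\gamma=g$. Write $a=a_u$ and $B=B_u$, and suppose $a>800\gamma$. We claim that, with probability at least $1/2$, the number of queries involving $u$ is at least
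$$c\,\big(B\wedge a^2\gamma^{-2}\big).\tag{7}$$

Put $h=\lfloor400\gamma B/a\rfloor+1\le B/2$. Define an alternative distribution by changing only $\sigma_u$. It is now uniform with sum $2h$ if $u\in W$, and with sum $-2h$ if $u$ is a center. This raises or lowers $d_{u,s_1}$, respectively, by
$$\frac{ah\lfloor q/B\rfloor}{50m}\ge\frac{ah}{400B}>\gamma .$$
In both cases the greedy sequence changes.

Put $t=\lfloor\frac B4\wedge\frac{B^2}{64h^2}\rfloor$. Let $E$ be the event that the algorithm outputs $(s_1,\dots,s_k)$ after touching at most $t$ blocks of $u$. Under the alternative, $\mathbb P(E)\le1/8$.

Condition on the algorithm's coins and on all other sign vectors, and reveal each sign of $u$ when its block is first touched. By exchangeability, the revealed signs are draws without replacement, and $E$ is determined by the first $t$ draws. At each of these draws, the original conditional probability of a plus lies in $[1/3,2/3]$. The alternative probability differs from it by at most $4h/(3B)$.

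The chain rule and the inequality $\mathrm{kl}(p',p)\le(p'-p)^2/(p(1-p))$ bound the divergence by $8th^2/B^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb P(E)\le3/8$ under the original distribution. There the output is $(s_1,\dots,s_k)$ with probability at least $7/8$, so more than $t$ blocks are touched with probability at least $1/2$. Since $h\le2\max\{1,400\gamma B/a\}$, this proves (7).

**Parameters.** For $s_2,\dots,s_k$, take $B_u=B_0$ and $a_u=1/8>800g$. Then (7) applies to at least $k/3$ centers, and gives $c(m\wedge g^{-2})$ for each.

Give $N'$ points of $W$ the parameters $(B,a)$ below, and give its other points amplitude zero.

| Case | $N'$ | $B$ | $a^2$ |
|---|---|---|---|
| $N\ge m_\epsilon$ | $N$ | $2\lceil R/2\rceil\wedge B_0$ | $R\nu_R/(64N)$ |
| $N<m_\epsilon$ | $R$ | $B_0$ | $(1\wedge\nu_R)/64$ |

In both cases $B\ge R/4$ and $a\le1/8$, because $R\le m$ and $R\nu_R\le N$. Substitution gives
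$$N'\Big(B\wedge\frac{a^2}{\epsilon^2}\Big)\ge cR\Big((N+m_\epsilon)\wedge\frac{\nu_R}{\epsilon^2}\Big),\qquad a^2\Big(1+\frac{N'}B\Big)\le\nu_R.\tag{8}$$

**Spectrum.** Let $\sigma$ be the $N'\times B$ matrix of signs. Its rows sum to zero, so its rank is at most $N'\wedge(B-1)\le R$.

A row can be generated by choosing a uniform perfect matching of the positions and independently assigning $(+,-)$ or $(-,+)$ to each pair. Conditioning on the matchings shows that $\mathbb E\exp(t\,\varphi^\top\sigma\psi)\le e^{t^2}$ for all real $t$ and Euclidean unit vectors $\varphi,\psi$. Take $1/4$-nets of the two unit spheres, of sizes at most $9^{N'}$ and $9^B$. The operator norm is at most twice the maximum of $\varphi^\top\sigma\psi$ over the nets, so
$$\mathbb P\big(\|\sigma\|_{\rm op}^2>64(N'+B)\big)\le(9e^{-4})^{N'+B}<1/8 .$$
Let $\mathcal G$ be the complementary event.

The matrix with rows $x_u/\sqrt m$, $u\in W$, is a deterministic matrix of rank at most two plus a random matrix of rank at most $R$. On $\mathcal G$, the squared operator norm of the random part is
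$$\frac{a^2\lfloor q/B\rfloor}{25m}\|\sigma\|_{\rm op}^2\le a^2\Big(1+\frac{N'}B\Big)\le\nu_R .$$
Weyl's inequality for singular values gives property 2 on $\mathcal G$.

**Total cost.** Each event in (7) has probability at least $3/8$ conditional on $\mathcal G$, and a query involves at most two points. Summing (7) and using (8), we find that $\mathbb E[T\mid\mathcal G]$ is at least a constant times the first term of property 3. If $a>800\epsilon$, the same holds for the third term.

Theorem 1 gives the second term on every realization. If $a\le800\epsilon$, then (8) shows that the third term is $O(N)$, so the second term absorbs it. Some realization in $\mathcal G$ therefore satisfies property 3. $\blacksquare$

## Appendix C: Proof of Lemma 3

**Accuracy.** By Hoeffding's inequality, a given pair satisfies
$$\big|\|z_u-z_v\|^2-d_{u,v}\big|\le\epsilon/16$$
except with probability $2e^{-\Lambda}$. This error is zero if the pool contains all coordinates.

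Next we show that, conditional on everything before step 2 for $v$,
$$e_v\ge\|z_v-\bar y_v\|^2\tag{9}$$
except with probability $e^{-\Lambda}$. This is automatic if the right side is at most $\epsilon$. Otherwise step 2 averages $C_0\Lambda/\epsilon$ independent variables in $[0,4]$ with mean above $\epsilon$. By the Chernoff bound, the average falls below half its mean with probability at most $e^{-C_0\Lambda/32}$.

Steps 1, 2 and 4 never use the sequence $(J_i)$. We may therefore condition on the pool and on all $\bar y_v,e_v$, and assume (9) for every $v$. The conditional mean of (3) telescopes to $\|z_u-z_v\|^2$.

The first bracketed function in (3) is bounded in absolute value by $4\wedge4|z_v-\bar y_v|$, so its variance is at most $16e_v$. Since $e_v\ge\epsilon$, Bernstein's inequality bounds the probability that its average deviates by more than $\epsilon/32$ by
$$2\exp(-c\,t_v\epsilon^2/e_v)\le2e^{-\Lambda}.$$
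The same argument applies to the second bracket, with $u$ in place of $v$. The three errors add to at most $\epsilon/8$, and the total failure probability is at most $4n^2e^{-\Lambda}\le\eta$.

**Cost of one insertion.** Only pool entries are read, so a point costs at most $M$. If $|Z|>|W|$, the total is at most $2|Z|M\le C\Lambda|Z|m_\epsilon$, which suffices. Assume from now on that $|Z|\le|W|$.

Condition on the pool and on the history before $v$ is inserted, and write $\mathbb E_v$ for the conditional expectation. Put
$$\rho_v=\operatorname{dist}(z_v,U)^2,\qquad \chi_v=m_\epsilon\wedge\frac{\rho_v}{\epsilon^2}.$$
Since $z_v\in[-1,1]^M$, we have $|z_v-y_v|=|z_v-\bar y_v|+|\bar y_v-y_v|$ entrywise. Thus
$$\tfrac12\|z_v-y_v\|^2\le\|z_v-\bar y_v\|^2+\|\bar y_v-y_v\|^2\le\|z_v-y_v\|^2.\tag{10}$$

The right inequality and Lemma 2 give $\mathbb E_v[a_v]\le4\rho_v+3\epsilon$. Given $a_v$, steps 2–4 read at most
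$$C\Lambda\big(\epsilon^{-1}+(m_\epsilon\wedge a_v\epsilon^{-2})\big)$$
distinct entries in expectation. By concavity of the minimum, the conditional expected cost of the whole insertion is at most
$$2\log_2(1/\epsilon)\dim U+C\Lambda(\epsilon^{-1}+\chi_v).\tag{11}$$

Since $y_v\in U$, the left inequality in (10) gives $a_v\ge\rho_v/2$ whenever (9) holds. Hence, with conditional probability at least $1/2$,
$$\pi_vm_\epsilon\ge\chi_v/2.\tag{12}$$

**Charging to a potential.** Within an epoch of capacity $b$, let
$$\Psi=b\log\det(I+\Gamma/\lambda),$$
and let $\Psi_{\rm end}$ be its final value. By the matrix determinant lemma, an update in step 4 raises $\Psi$ by $b\log(1+w_v\tau_v)$. Since $w_v\tau_v\le m_\epsilon/b\le1$,
$$\frac12\Big(\frac{b\tau_v}{\pi_v}\wedge m_\epsilon\Big)\le b\log(1+w_v\tau_v)\le m_\epsilon.\tag{13}$$

On $U^\perp$ the eigenvalues of $\Gamma$ are at most $\lambda$. Therefore $\tau_v\ge\rho_v/(2\lambda)$, and so $b\tau_v\ge\chi_v/2$. By (12) and (13), the conditional expected increase of $\Psi$ is at least
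$$\tfrac12\,\mathbb E_v[\,b\tau_v\wedge\pi_vm_\epsilon\,]\ge\chi_v/8 .$$

Each eigenvalue above $\lambda$ contributes at least $b\log2$ to $\Psi$. Thus $\dim U\le2\Psi_{\rm end}/b$ throughout the epoch, which has at most $b$ insertions. Summing (11), the total expected cost is at most
$$C\log\frac n{\epsilon\eta}\,\Big[\frac{|W|}\epsilon+\sum_{\text{epochs}}\mathbb E[\Psi_{\rm end}]\Big].\tag{14}$$

**Bounding the potential.** For $b>0$ and $A\succeq0$, put
$$F(b,A)=b\log\det\Big(I+\frac A{\epsilon^2b}\Big).$$
This function is nondecreasing in both arguments. As the perspective of a concave function, it is jointly concave and homogeneous of degree one, and hence superadditive.

Let $\Gamma^W$ be the part of $\Gamma$ contributed by points of $W$. At all times $\Gamma^W\preceq\Gamma$, so $(\lambda I+\Gamma)^{-1}\preceq(\lambda I+\Gamma^W)^{-1}$. An update by a point of $W$ therefore raises $\Psi$ by no more than it raises $F(b,\Gamma^W)$. By (13), an update by a point of $Z$ raises $\Psi$ by at most $m_\epsilon$. Superadditivity now gives
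$$\sum_{\text{epochs}}\Psi_{\rm end}\le|Z|m_\epsilon+F\Big(\sum_{\text{epochs}}b,\ \sum_{\text{epochs}}\Gamma^W_{\rm end}\Big).$$
The capacities of the epochs used sum to at most $2(|W|+|Z|)+m_\epsilon\le4\bar b$.

Since $\pi_vw_v\le1$, the expectation of $\sum\Gamma^W_{\rm end}$ given the pool is at most $\sum_{v\in W}z_v\otimes z_v$ in the semidefinite order. This operator has the same nonzero eigenvalues as the matrix $(\langle z_u,z_v\rangle)_{u,v\in W}$, whose expectation over the pool is $G_W$. Two applications of Jensen's inequality yield
$$\sum_{\text{epochs}}\mathbb E[\Psi_{\rm end}]\le|Z|m_\epsilon+F(4\bar b,G_W)\le|Z|m_\epsilon+4F(\bar b,G_W).$$
Substituting into (14) completes the proof. $\blacksquare$

## Appendix D: Proof of Theorem 3

Consider an auxiliary run that uses the same randomness but always appends the true center $s_{p+1}$ at the end of stage $p$. In this run, the entire sequence of insertions into sketch $\ell$ is determined by sketches $0,\dots,\ell-1$. Conditional on their randomness, Lemma 3 applies to sketch $\ell$.

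Let $\mathcal E_\ell$ be the event that all estimates of sketch $\ell$ in the auxiliary run are accurate to $\epsilon_\ell/8$. Put $\mathcal E=\bigcap_\ell\mathcal E_\ell$. Then $\mathbb P(\mathcal E)\ge1-\sum_\ell\eta_\ell\ge1-\delta$.

**Correctness.** On $\mathcal E_0\cap\dots\cap\mathcal E_\ell$, every score at a level $j\le\ell$ has error at most $\epsilon_j/8$. In stage $p$, the point $s_{p+1}$ therefore survives all these levels. Every survivor $v$ of level $\ell$ satisfies
$$r_p-d_{v,\mathcal S_p}\le\frac{\epsilon_\ell}8+\frac{\epsilon_\ell}4+\frac{\epsilon_\ell}8=\epsilon_{\ell+1}.\tag{15}$$
On $\mathcal E$, each stage thus selects the true center. The actual run then coincides with the auxiliary run.

**Which points are inserted.** Suppose that $\mathcal E_j$ holds for all $j<\ell$. By (15), or trivially if $\ell=0$, every candidate entering level $\ell$ in stage $p$ has $r_p-d_{v,\mathcal S_p}\le\epsilon_\ell$. The level is entered only if there are at least two candidates. Hence sketch $\ell$ is used only if $\Delta\le\epsilon_\ell$, and it receives only points of $\mathcal S_k\cup\mathcal V_\ell$.

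Similarly, on $\mathcal E$ the exact step reads only points with $\Delta_v\le\epsilon_{L+1}<1/m$, and occurs only if $\Delta\le\epsilon_{L+1}$.

**Proof of (4).** On $\mathcal E$, the number of entries of $v$ read by the sketches is at most
$$\sum_{\ell:\ \epsilon_\ell\ge\Delta_v}C\,4^\ell\log\frac{n(\ell+1)}\delta\le\frac{C\log\big(n\log(4/\Delta_v)/\delta\big)}{\Delta_v^2}.$$
The exact step reads $v$ only if $m\le\Delta_v^{-2}$. No point has more than $m$ entries, and each entry costs at most two queries.

**Proof of (5).** Condition on sketches $0,\dots,\ell-1$, and suppose that they are accurate. Apply Lemma 3 to sketch $\ell$, taking $Z$ to be the inserted points of $\mathcal S_k$ and $W\subseteq\mathcal V_\ell$ to be the other inserted points. By interlacing and the monotonicity of $F$, the conditional expected cost is at most $C\log(nm/\delta)\,Q_\ell$. Summing over the levels in (2) bounds the expected cost of the sketches on $\mathcal E$.

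If the exact step occurs on $\mathcal E$, then level $L$ appears in (2). Over all stages, this step reads at most $m(k+n_L)\le2Q_L$ entries. This proves (5). $\blacksquare$

## Appendix E: Proof of Corollary 1

**Upper bound.** Let $Y\in\mathcal C(X)$. Its first fifteen levels contribute $O(n)=O(Q(X))$ to $Q(Y)$. If level $\ell+15$ appears in $Q(Y)$, then level $\ell$ appears in $Q(X)$.

Write the log-determinant in $Q_{\ell+15}(Y)$ as a sum over eigenvalues. By the definition of $\mathcal C(X)$ and the monotonicity of $F$, all terms except those of the two largest eigenvalues total at most $4^{15}Q_\ell(X)$. Those two eigenvalues are at most $n_\ell(X)$, so they contribute at most $Cb_\ell(X)\log m\le CQ_\ell(X)\log m$. Thus $Q(Y)\le CQ(X)\log m$, and the first remark after Theorem 3 applies.

**Lower bound.** Unmarked quantities refer to $X$. Continue the greedy algorithm for one more stage. For $p<k$, the inequality $d_{s_{p+2},\mathcal S_p}\ge r_{p+1}$ gives $\Delta\le r_p-r_{p+1}$. Summing over $p$ gives $(k-1)\Delta\le1$, so $k\Delta\le2$.

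Choose a level $\ell$ in (2) with $Q_\ell\ge Q/(L+1)$. Suppose first that $n_\ell\ge1$, and put $\nu_i=\mu_i(G_\ell)$. At most $n_\ell\wedge m$ of these numbers are nonzero, and $\nu_i/(\epsilon_\ell^2b_\ell)\le m^2$. Hence
$$b_\ell\sum_i\log\Big(1+\frac{\nu_i}{\epsilon_\ell^2b_\ell}\Big)\le C\log m\sum_i\Big(b_\ell\wedge\frac{\nu_i}{\epsilon_\ell^2}\Big)\le C\log^2m\max_{R\le n_\ell\wedge m}R\Big(b_\ell\wedge\frac{\nu_R}{\epsilon_\ell^2}\Big).$$

Apply Theorem 2 with the maximizing $R$, with $N=n_\ell$, and with $\epsilon=\epsilon_{\ell+15}$. Take $g=2^{-15}\Delta$ if $k\ge3$, and $g=\epsilon$ if $k=2$. Then $g\le\epsilon$ and $\epsilon+kg\le3\cdot2^{-15}<10^{-4}$. The resulting dataset $Y$ has
$$\mathbb E_Y[T]\ge\frac{c\,Q_\ell}{\log^2m}\ge\frac{c\,Q}{\log^3m}.$$
Moreover, $\mathcal V_{j+15}(Y)$ equals $W$ for $0\le j\le\ell$ and is empty for $j>\ell$. Properties 1 and 2, together with interlacing, give $Y\in\mathcal C(X)$.

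If $n_\ell=0$, then $Q_\ell=km_\ell$. In this case $k\ge3$, because for $k=2$ some non-center has gap $\Delta\le\epsilon_\ell$. Apply the same construction at level $0$, where $n_0=n-k\ge1$. Since $g=2^{-15}\Delta\le\epsilon_\ell$, the first term in Theorem 2 is at least $ckm_\ell$. $\blacksquare$
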